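# The Minimax Delay of Online Change Point Detection for Weighted and Directed Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of a stream of random graphs changes, how many graphs must be observed before the change can be reliably declared? We determine this delay, with its leading constant, for the Random Dot Product Graph (RDPG) model and its directed and nonparametric weighted versions. Suppose that the change has rank $r$ and carries information $\kappa$ per graph, and that the mean time to a false alarm must be at least $\gamma$. As the number of nodes $N$ grows, the minimax delay is asymptotic to $\theta rn/(4\kappa)$. Here $n=N$ for undirected graphs, $n=2N$ for digraphs, and $\theta\ge1$ solves
$$\theta-2\log\theta-1/\theta=4\log\gamma/(rn).$$
This law is universal. It does not depend on the latent positions, the edge density, the weight distributions, or the number of monitored moments. A polynomial-time detector with $O(N^2)$ memory approaches it to any prescribed accuracy. For dense graphs, we also show that the pre-change model can be learned without loss from a training set almost $\sqrt N$ times shorter than the delay, and that a shorter one leaves some changes undetectable.

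**Index Terms.** Online change-point detection, minimax delay, random dot product graphs, spectral embeddings, spiked random matrices.

## I. Introduction

Online change-point detection (CPD) trades speed against false alarms. In fixed dimension, the tradeoff is settled by Lorden's theorem [2], [3]: if the mean time to a false alarm is $\gamma\to\infty$, the best delay is asymptotic to $\log\gamma$ divided by the Kullback–Leibler divergence.

Network streams fall outside this regime. Even a rank-one change has as many unknowns as there are nodes, and that number is usually far larger than $\log\gamma$. Marenco, Bermolen, Fiori, Larroca and Mateos [1] proposed a lightweight detector for such streams. They also introduced a weighted RDPG model that specifies moments instead of a weight distribution. They identified a rigorous treatment of delay as the main missing piece, and they found that training error hides some changes from their detector.

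We find the optimal delay in their model. One might expect a complicated answer, since every edge has its own noise level and recovery thresholds are known to depend on the whole variance profile [10]. In the minimax delay, this dependence cancels exactly.

### A. Relation to prior work

The closest guarantee for networks is due to Yu, Padilla, Wang and Rinaldo [4]. For unweighted undirected graphs, their polynomial-time detector has delay $O(rN\log\gamma/\kappa)$ in our notation, given a pre-change sample of that length. Their lower bound concerns a different false-alarm criterion. In the setting studied here we remove the factor $\log\gamma$ and identify the constant. Subspace CUSUM procedures [5], [6] address low-rank covariance changes, with optimality understood as $\gamma\to\infty$.

Our proofs draw on spiked matrix theory. For homogeneous noise, $\theta=1$ is the Baik–Ben Arous–Péché threshold [7], below which second-moment arguments rule out reliable detection [8]. The function $\psi$ in (2) is the free energy of a Gaussian spike [9]. Inhomogeneous noise is studied in [10]–[14], and several views are handled with a lifted matrix in [15]. These works treat a fixed sample with a specified signal profile, and their thresholds depend on that profile. Our fixed-point equation and our spectral matrix are versions of their state evolution and linearized message-passing operators. The new ingredients are a profile-free bound on the fixed point (Lemma 1), a change that attains it in every network, and a sequential detector that adapts to the unknown profile.

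We also borrow non-anticipating estimation [16], self-avoiding walks [17], and cross-product two-sample statistics [18]. Sinkhorn scaling of variances is used for rank estimation in [19]. We scale the *inverse* variances, in order to construct the hardest change.

### B. Paper outline and contributions

Section II states the problem. Section III gives the delay law (Theorem 1) and proves the lower bound. Section IV constructs the matching detector. Section V determines how much training is needed (Theorem 2). The longer proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. Weighted and directed RDPGs

Consider a graph on $N$ nodes, without self loops and with independent weights in $[0,1]$. For a digraph, split each node into an outgoing and an incoming copy, so that an arc becomes an undirected pair of copies. We then have $n=N$ or $n=2N$ *indices*, and a set $\mathcal E$ of monitored pairs $e=\{i,j\}$.

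The weighted RDPG of [1] posits $\mathbb E A_{ij}^l=x_i[l]^\top x_j[l]$. Let $P[l]$ be the $N\times N$ matrix of these inner products, diagonal included. We monitor a fixed number $L$ of moments, and write
$$\phi(a)=(a,\dots,a^L)^\top,\qquad \Sigma_e=\operatorname{cov}\phi(A_e).$$

**Assumption 1.** There are constants $d,C_0$ and a density parameter $\rho\in(0,1]$ such that $x_i[l]\in\mathbb R^d$ and $\|x_i[l]\|^2\le C_0\rho$ for $l\le 2L$, and $\Sigma_e\succeq(\rho/C_0)I$ for all $e\in\mathcal E$.

Unweighted graphs correspond to $L=1$.

### B. Problem statement

The graphs $A[1],A[2],\dots$ are independent. Up to an unknown time $\nu$ they follow the nominal model above. Afterwards they follow a law $\pi$ with independent weights in $[0,1]$ and moment matrices $P[l]+\Delta[l]$. With $\Delta_e=(\Delta_e[1],\dots,\Delta_e[L])^\top$, the *information* in the change is
$$\kappa(\Delta)=\frac12\sum_{e\in\mathcal E}\Delta_e^\top\Sigma_e^{-1}\Delta_e .$$

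For a fixed $r$, let $\mathcal C(r,\kappa)$ consist of the laws $\pi$ with the following properties.

- **(C1)** The columns of $\Delta[1],\dots,\Delta[L]$ lie in a common $r$-dimensional subspace, and so do their rows.
- **(C2)** $\kappa(\Delta)\ge\kappa$.
- **(C3)** The entries of $\Delta[1],\dots,\Delta[2L]$ have magnitude at most $\omega=\min\{\rho,\sqrt{\rho\kappa}\}/\log n$.

Any switch between RDPGs of bounded dimension satisfies (C1) with bounded $r$. Condition (C3) prevents a single edge from giving the change away, but it allows changes confined to a few nodes. For unweighted graphs, it makes $\kappa(\Delta)$ asymptotic to the Kullback–Leibler divergence.

We use Lorden's criterion. For a stopping time $\tau$, let
$$D(\tau,\pi)=\sup_{\nu\ge0}\operatorname{ess\,sup}\,\mathbb E_{\nu,\pi}\big[(\tau-\nu)_+\mid A[1],\dots,A[\nu]\big].$$
With $\mathbb E_\infty$ denoting expectation under no change, define
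$$D^*=\inf_{\tau:\ \mathbb E_\infty\tau\ge\gamma}\ \sup_{\pi\in\mathcal C(r,\kappa)}D(\tau,\pi),\qquad D_0=\frac{rn}{4\kappa}.$$
The nominal model is taken as known until Section V. The parameters $\rho,\kappa,\gamma$ may vary with $n$.

**Assumption 2.** As $n\to\infty$, we have $D_0\le n^{C_0}$ and
$$D_0\to\infty,\qquad \frac{n\rho D_0}{\log^4n}\to\infty,\qquad \frac{\gamma}{D_0}\to\infty,\qquad \frac{\log\gamma}{rn}\to\beta\in[0,\infty).$$

Only the degree accumulated over $D_0$ graphs has to grow. Each single graph may be very sparse.

Throughout, "w.h.p." means with probability $1-o(1)$, uniformly over the models considered. Implicit constants may depend on all fixed parameters, except that those in $O(\varepsilon)$ do not depend on $\varepsilon$.

### C. A bound on the largest eigenvalue

We use the following consequence of the Brailovskaya–van Handel inequality [20, Thm. 2.14] and Lehner's formula [21], [13, Eq. (1.6)].

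Let $W$ be a sum of independent centered symmetric matrices of size $O(n)$, each of operator norm $o(\log^{-2}n)$. Suppose that $\|\mathbb EW^2\|_{\rm op}=O(1)$ and that the covariance matrix of the entries of $W$ has operator norm $O(1/n)$. Then for deterministic symmetric $M$ and $\Phi\succ0$, w.h.p.
$$\lambda_{\max}(M+W)\le\lambda_{\max}\big(M+\Phi^{-1}+\mathbb E[W\Phi W]\big)+o(1).\tag{1}$$
In particular, $\|W\|_{\rm op}=O(1)$ w.h.p.

## III. The Minimax Delay

### A. A universal law

For $\theta\ge1$ define
$$\psi(\theta)=\frac14\int_1^\theta\Big(1-\frac1s\Big)^2ds=\frac\theta4-\frac{\log\theta}2-\frac1{4\theta},\tag{2}$$
and let $\theta_\beta\ge1$ solve $\psi(\theta_\beta)=\beta$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$D^*=(\theta_\beta+o(1))\,\frac{rn}{4\kappa}.$$
*For every $\theta_*>\theta_\beta$, a polynomial-time detector storing $O(N^2)$ numbers has $\mathbb E_\infty\tau\ge\gamma$ and delay at most $\theta_*D_0$ over $\mathcal C(r,\kappa)$, for all large $n$.*

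The theorem follows from Propositions 1 and 3 below.

**Remark 1 (The cost of false alarms).** If $\log\gamma=o(N)$, then $\theta_\beta=1$, so the optimal delay does not depend on $\gamma$ to first order. As $\beta\to\infty$ we have $\theta_\beta\sim4\beta$, which gives back Lorden's $\log\gamma/\kappa$.

**Remark 2 (Unknown weight distributions).** The number of moments $L$ enters only through $\kappa$. A change in variance or skewness is detected as quickly, in the worst case, as an equally informative change in the mean. There is no first-order penalty for not knowing which moments change.

**Example 1.** One experiment in [1] has $N=100$ and edge probability $0.3$, which changes by $\pm0.025$ according to two equal communities. Then $r=1$ and $\kappa\approx7.4$. For $\gamma=1000$, Lorden's formula gives about one graph, whereas the leading term in Theorem 1 is about nine.

### B. The least favorable change

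The hardest change rescales each node so as to cancel the heterogeneity of the noise.

**Proposition 1.** *Under Assumptions 1 and 2, $\liminf D^*/D_0\ge\theta_\beta$.*

*Proof.* **Scaling.** Let $w_e=\rho(\Sigma_e^{-1})_{11}$. These numbers form an $N\times N$ matrix with zero diagonal and off-diagonal entries of order one. It is fully indecomposable, so by Sinkhorn and Knopp [22] there are positive $s_i,s'_j$ such that $(s_iw_{ij}s'_j/n)$ is doubly stochastic. They are unique once we require $\sum s_i=\sum s'_j=:\sigma$. In the undirected case this forces $s=s'$.

We have $s_i(\sigma-s'_i)\asymp n\asymp s'_j(\sigma-s_j)$. All but at most one $i$ satisfy $s'_i\le\sigma/2$, and hence $s_i\asymp n/\sigma$. Therefore $\sigma-s_j\gtrsim n^2/\sigma$ and $s'_j\lesssim\sigma/n$ for every $j$. So there is no exceptional $i$, and we obtain $\sigma\asymp n$ and $s_i\asymp1$. By symmetry, $s'_j\asymp1$.

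Relabel these factors as $s_1,\dots,s_n$. Put $S_{ij}=s_iw_{ij}s_j/n$ on $\mathcal E$ and $S_{ij}=0$ elsewhere. The $n\times n$ matrix $S$ is symmetric and doubly stochastic, with entries $O(1/n)$.

**The prior.** If $\beta=0$, fix $\theta\in(0,1)$. Otherwise fix $\theta\in(1,\theta_\beta)$. For small $\varepsilon>0$ put
$$k=\lfloor\theta D_0/(1+\varepsilon)\rfloor,\qquad\delta^2=\theta\rho/(kn).$$
Let $\xi\in\mathbb R^{n\times r}$ have independent standard Gaussian rows $\xi_i$, and let $\Lambda_{ij}(\xi)=S_{ij}\xi_i^\top\xi_j$. Then w.h.p.
$$\max_i\|\xi_i\|^2=O(\log n),\quad\|\xi\|_F^2\le(1+\varepsilon)rn,\quad\sum_{i,j}S_{ij}(\xi_i^\top\xi_j)^2\sim rn,\quad\|\Lambda\|_{\rm op}\le1+\varepsilon.\tag{3}$$
The first three claims follow from Gaussian tails and Chebyshev's inequality. For the last, expanding over closed walks gives $\mathbb E\operatorname{tr}\Lambda^{2q}=r\operatorname{tr}S^{2q}+o(1)$ for each fixed $q$. Since $\operatorname{tr}S^{2q}\le\|S\|_F^2$ is bounded independently of $q$, Markov's inequality with $q$ large proves the claim. Call $\xi$ *typical* if (3) holds. Typical $\xi$ also have $\|\Lambda\|_F=O(1)$.

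Let $\zeta_e$ be the first coordinate of $\Sigma_e^{-1}(\phi(A_e)-\mathbb E_\infty\phi(A_e))$. It has variance $w_e/\rho$ and magnitude $O(1/\rho)$. Define $\pi_\xi$ by giving each edge the likelihood ratio
$$1+\delta\sqrt{s_is_j}\,(\xi_i^\top\xi_j)\,\zeta_{ij}.$$
This shifts the mean by $\delta\sqrt{s_is_j}\,\xi_i^\top\xi_j$ and leaves moments $2,\dots,L$ unchanged. For typical $\xi$, all moments up to order $2L$ move by $O(\delta\log n)=o(\omega)$. The information is $(1+o(1))\theta rn/(4k)\ge\kappa$. Thus $\pi_\xi\in\mathcal C(r,\kappa)$.

**Reduction to one window.** Suppose $\mathbb E_\infty\tau\ge\gamma$. As in [3], some $\nu$ satisfies $\mathbb P_\infty(\tau\le\nu+k\mid\tau>\nu)\le k/\gamma$, since otherwise $\mathbb E_\infty\tau<k\sum_{j\ge0}(1-k/\gamma)^j=\gamma$.

Condition on $\tau>\nu$ from now on, and put $\mathcal A=\{\tau\le\nu+k\}$. It suffices to show that $\mathbb P_{\nu,\pi_\xi}(\mathcal A)$ averages to $o(1)$ over typical $\xi$. Some $\pi_\xi$ then has delay at least $(1-o(1))k$, and we let $\varepsilon\downarrow0$ and $\theta\uparrow\theta_\beta$. Write $\ell_\xi$ for the likelihood ratio of the $k$ graphs that follow time $\nu$.

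**The case $\theta<1$.** Take $\theta(1+\varepsilon)<1$. For typical $\xi,\xi'$, the inequality $1+x\le e^x$ gives
$$\mathbb E_\infty[\ell_\xi\ell_{\xi'}]\le\exp\big(\tfrac\theta2\operatorname{tr}\xi^\top\Lambda(\xi')\xi\big).$$
The Gaussian average of the right side over $\xi$ is $\det(I-\theta\Lambda(\xi'))^{-r/2}$. This is $O(1)$, because $\Lambda(\xi')$ has zero trace and bounded Frobenius norm. By Cauchy–Schwarz, the average probability of $\mathcal A$ is $O(\sqrt{k/\gamma})=o(1)$.

**The case $\theta>1$.** Put $Y_{ij}=\delta\sqrt{s_is_j}\sum_t\zeta_{ij}[t]$ on $\mathcal E$, and $Y_{ij}=0$ elsewhere. Each factor of $\ell_\xi$ has the form $1+x$ with $x=o(1)$. Under $\pi_\xi$, the sum of the $x^2$ has mean $(1+o(1))\theta rn/2$ and variance $o(n)$. Hence w.h.p.
$$\log\ell_\xi\le\tfrac12\operatorname{tr}\xi^\top Y\xi-\theta rn/4+\varepsilon n.\tag{4}$$

Under $\pi_\xi$ we have $Y=\theta\Lambda+W$, where $W$ has independent centered entries with variances $(1+o(1))\theta S_{ij}$. Apply (1) with $\Phi=\theta^{-1}((1+2\varepsilon)I-\Lambda)^{-1}$. This matrix differs from $I/(\theta(1+2\varepsilon))$ by $O(1)$ in Frobenius norm, so $\mathbb E[W\Phi W]=I/(1+2\varepsilon)+o(1)$. It follows that w.h.p.
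$$\lambda_{\max}(Y)\le1+\theta+2\theta\varepsilon.\tag{5}$$

The variances in each row of $W$ sum to $\theta+o(1)$, and higher moments of the entries are $o(1/n)$. Wigner's moment argument therefore gives the semicircle law $\sigma_\theta$ of variance $\theta$. Since $\|\Lambda\|_F=O(1)$, the same law holds for $Y$. We use the standard identity
$$\int\log(1/u+\theta u-x)\,d\sigma_\theta(x)=\theta u^2/2-\log u,\qquad0<u\le\theta^{-1/2},$$
at $u=1/\theta$. With $\lambda=1+\theta+3\theta\varepsilon$, it gives w.h.p.
$$\log\det(\lambda I-Y)\ge n\big(\log\theta+1/(2\theta)-\varepsilon\big).\tag{6}$$

Events (5) and (6) depend only on $Y$. When they hold, the Gaussian integral of $\exp(\frac12\operatorname{tr}\xi^\top Y\xi)$ over typical $\xi$ is at most
$$e^{(\lambda-1)(1+\varepsilon)rn/2}\det(\lambda I-Y)^{-r/2}.$$
Changing measure on the events (4)–(6), the average probability of $\mathcal A$ is at most
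$$o(1)+\frac k\gamma\exp\big(rn[\psi(\theta)+O(\varepsilon)]\big).$$
This tends to zero for small $\varepsilon$, because $\psi(\theta)<\beta$. ∎

## IV. An Optimal Online Detector

In [1], projecting the residual onto the nominal embedding is shown to miss emerging communities. We instead correlate new residuals with an embedding of the *change*, computed from the preceding graphs.

### A. Standardized residuals

Fix a small $\varepsilon>0$. The matrix $\Sigma_e/\rho$ is a Lipschitz function of the positions $x[l]/\sqrt\rho$ of the two endpoints, and these lie in a bounded set. A fine grid on that set partitions the indices into $K=O(1)$ blocks $V_a$, with outgoing and incoming copies kept apart. We can then choose $\bar\Sigma_{ab}=\bar\Sigma_{ba}$ such that
$$(1-2\varepsilon)\bar\Sigma_{ab}\preceq\Sigma_e\preceq(1-\varepsilon)\bar\Sigma_{ab}$$
whenever $e$ joins $V_a$ and $V_b$. Define
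$$z_e[t]=\bar\Sigma_{ab}^{-1/2}\big(\phi(A_e[t])-\mathbb E_\infty\phi(A_e)\big),\qquad p_a=\frac{|V_a|}n+\frac\varepsilon K,\qquad\bar r=r\sum_ap_a=(1+\varepsilon)r.$$
The residual $z_e$ has norm $O(\rho^{-1/2})$. Its covariance is at most $(1-\varepsilon)I$ before the change, and it moves by $o(1)$ afterwards.

An *array* is a list $B=(B^1,\dots,B^L)$ of symmetric $n\times n$ matrices, with $\langle B,B'\rangle=\sum_l\operatorname{tr}B^lB'^l$ and $\|B\|^2=\langle B,B\rangle$. We write $B^\circ$ for $B$ with its entries outside $\mathcal E$ set to zero. Below, $a$ and $b$ always denote the blocks of $i$ and $j$.

### B. Spectral embedding of the change

Accumulated residuals will take the form $Y=M+G$, where the following conditions hold.

- **(S)** $M$ is deterministic, with blocks $M^l_{ab}=\sqrt{p_ap_b}\,U_aR^l_{ab}U_b^\top$ and $R^l_{ba}=(R^l_{ab})^\top$. Each $U_a$ has $r$ orthonormal columns. If fewer are needed, we pad $U_a$ and $R^l_{ab}$ with zeros.
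- **(N)** $G=G^\circ$, and the vectors $G_e\in\mathbb R^L$ are independent with covariance at most $I/n$. Each is a sum of independent centered terms of norm $o(\log^{-2}n)$.

A *filter* $F$ is a family of $r\times r$ matrices $F^l_{ab}=(F^l_{ba})^\top$. Let $Y\star F$ be the $nr\times nr$ matrix whose $(i,j)$ block is $\sum_lY^l_{ij}F^l_{ab}$. For $y=(y_i)\in(\mathbb R^r)^n$, define
$$H_F=Y\star F-\mathbb E(G\star F)^2,\qquad\hat M(F,y)^l_{ij}=y_i^\top F^l_{ab}\,y_j.$$
The *list* of $Y$ consists of the arrays $\hat M(F,y)$ obtained as follows. The filter $F$ ranges over a finite net. The vector $y$ lies in the span of the top $Kr^2$ eigenvectors of $H_F$, with coordinates in a second finite net.

**Proposition 2.** *Fix $T_1,\varepsilon'>0$. There are nets of bounded size and radius, not depending on $M$, with the following property. If* (S) *and* (N) *hold and $T=\|M\|^2\le T_1$, then w.h.p. some member of the list satisfies*
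$$2\langle\hat M,M\rangle-\|\hat M\|^2\ge g(T)-\varepsilon',\qquad\text{where }g(T)=\frac{(T-\bar r)_+^2}{T}.$$
*The conclusion survives perturbations of the matrices $H_F$ that are $o(1)$ in operator norm.*

The proof is in Appendix A. The bound involves only the total energy $T$, whatever its distribution over blocks and moments. The next lemma explains why.

Consider $K$-tuples of symmetric $r\times r$ matrices, with componentwise products and $\langle Q,Q'\rangle=\sum_ap_a\operatorname{tr}Q_aQ'_a$.

**Lemma 1.** *Let $\mathcal S$ be a self-adjoint linear map on such tuples that preserves positive semidefiniteness. There is $0\preceq Q\prec I$ such that, with $E=I-Q$:*

1. *$\mathcal S(Q)=QE^{-1}$;*
2. *the map $\mathcal L(X)=E^{1/2}\mathcal S(E^{1/2}XE^{1/2})E^{1/2}$ has norm at most one;*
3. *$\langle Q,\mathcal SQ\rangle\ge g(T)$, where $T=\langle I,\mathcal SI\rangle$.*

*Proof.* For $s>0$, Brouwer's theorem gives $0\preceq Q\preceq I$ with $E=((1+s)I+\mathcal SQ)^{-1}$. Then $Q\succ0$ and $\mathcal SQ=QE^{-1}-sI$.

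We have $\mathcal L(QE^{-1})\preceq Q\preceq QE^{-1}$. Since $\mathcal L$ preserves order and $QE^{-1}\succ0$, the powers of $\mathcal L$ are bounded. As $\mathcal L$ is self-adjoint, its norm is at most one.

Next, diagonalize all the $Q_a$. Denote the $rK$ eigenpairs by $(q_u,v_u)$, let $p_u$ be the corresponding block weights, and put $e_u=1-q_u$. The numbers $c_{uv}=\langle v_uv_u^\top,\mathcal S(v_vv_v^\top)\rangle$ are nonnegative and symmetric, and $\sum_vc_{uv}q_v\le p_uq_u/e_u$. The arithmetic–geometric mean inequality gives
$$\langle E,\mathcal SE\rangle=\sum_{u,v}c_{uv}e_ue_v\le\sum_{u,v}c_{uv}e_u^2\frac{q_v}{q_u}\le\langle I,E\rangle.\tag{7}$$
Let $s\downarrow0$ along a convergent subsequence. Since $E$ stays bounded below, the limit satisfies claims 1 and 2, as well as (7).

For claim 3 we may assume $T>\bar r$. Write $\bar q=\langle I,Q\rangle/\bar r$. Claim 1 and Jensen's inequality give
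$$\langle Q,\mathcal SQ\rangle=\sum_up_u\frac{q_u^2}{1-q_u}\ge\frac{\bar r\,\bar q^2}{1-\bar q}.$$
Expanding $I=Q+E$ and using (7) gives a second bound,
$$\langle Q,\mathcal SQ\rangle=T-2\langle E,\mathcal SQ\rangle-\langle E,\mathcal SE\rangle\ge T-\bar r(1+\bar q).$$
The first bound increases in $\bar q$ and the second decreases. Both equal $g(T)$ at $\bar q=1-\bar r/T$. ∎

### C. False alarms and delay

Let $h=\lceil\varepsilon D_0\rceil$, $J=\lfloor\theta_*/\varepsilon\rfloor-2$ and $\omega'=\sqrt{C_0L\rho}/\log n$. Lists are formed with $T_1=4r\theta_*$ and $\varepsilon'=\varepsilon^2$. The term $\mathbb E(G\star F)^2$ is computed from the nominal covariances, which costs $o(1)$.

**Algorithm 1.** Cut the stream into epochs of $h$ graphs. Keep the sums $Z[1],\dots,Z[J]$ of $z[t]$ over the last $J$ epochs. At the end of each epoch, from the $J$th onward, do the following.

1. For $j=1,\dots,J-1$, put $k=jh$ and $Y=(Z[1]+\dots+Z[j])/\sqrt{nk}$. Form the list of $\alpha Y$ for every $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge n^{-2}$.
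2. Multiply each listed array by $\sqrt{n/k}$, clip its entries to $[-\omega',\omega']$, and restrict it to $\mathcal E$. These arrays, together with zero, form $\mathcal B_j$.
3. Raise an alarm if $\Gamma\ge\log\gamma+\varepsilon rn$, where
$$\Gamma=\sum_{j=1}^{J-1}\max_{B\in\mathcal B_j}\Big(\frac12\langle B,Z[j+1]\rangle-\frac h4\|B\|^2\Big).$$

**Proposition 3.** *Let $\theta_*>\theta_\beta$. For small $\varepsilon$ and large $n$, Algorithm 1 has $\mathbb E_\infty\tau\ge\gamma$ and $D(\tau,\pi)\le\theta_*D_0$ for all $\pi\in\mathcal C(r,\kappa)$.*

*Proof.* **False alarms.** The set $\mathcal B_j$ is independent of $Z[j+1]$ and has $O(\log n)$ members. Clipping ensures $|B_e^\top z_e|=o(1)$. Since $\operatorname{cov}z_e\preceq(1-\varepsilon)I$, for large $n$ we get
$$\mathbb E_\infty\exp\big(B_e^\top z_e-\|B_e\|^2/2\big)\le1.$$
Bounding each maximum by a sum and conditioning epoch by epoch yields $\mathbb E_\infty e^\Gamma=O(\log^Jn)$. So each window raises an alarm with probability at most $1/(4\gamma)$. It follows that $\mathbb P_\infty(\tau>2\gamma)\ge1/2$.

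**Delay.** Consider a window that lies entirely after the change. Let $\mu_{ij}=\bar\Sigma_{ab}^{-1/2}\Delta_{ij}$, with $\mu=0$ on pairs of blocks that contain no monitored pair. Then $\mathbb Ez=\mu^\circ$, and (C1) gives $\mu$ the form (S). By (C2),
$$\|\mu^\circ\|^2\ge4(1-2\varepsilon)\kappa.$$
By (C3), the entries of $\mu$ are at most $\omega'$ and are also $O(\sqrt\kappa/\log n)$. Its unmonitored entries correspond to self loops, so their absolute sum is bounded by a nuclear norm, which is $O(\|\mu\|)$. Thus
$$\|\mu-\mu^\circ\|^2=O\big(\sqrt\kappa\,\|\mu\|/\log n\big).\tag{8}$$

Fix $j$, and put $\theta=k/D_0\ge\varepsilon$ and $T_0=(1-2\varepsilon)r\theta$. We have $T_0\le(k/n)\|\mu\|^2\le n^2$. Hence for some $\alpha$ in the grid, $M=\alpha\sqrt{k/n}\,\mu$ satisfies $\|M\|^2\in[T_0,4T_0]$. By (8), $\|M-M^\circ\|=o(1)$. The noise in $\alpha Y$ satisfies (N) by Assumption 2.

Take the array $\hat M$ supplied by Proposition 2, and let $B$ be its image in step 2. Clipping moves no entry away from its target, so $\|\sqrt{k/n}\,B-M^\circ\|\le\|\hat M-M\|$. As $g$ is nondecreasing,
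$$\frac kn\big(2\alpha\langle B,\mu^\circ\rangle-\|B\|^2\big)\ge g(T_0)-\varepsilon^2-o(1)\ge r\theta\big[(1-1/\theta)_+^2-O(\varepsilon)\big].$$
If the right side is positive, we may replace $\alpha$ by one. Otherwise we use $B=0$. In both cases the score of $B$ in step 3 has conditional mean at least
$$\frac{rn}4\cdot\frac h{D_0}\big[(1-1/\theta)_+^2-O(\varepsilon)\big],$$
and its conditional variance is $O(n)$.

Summing over $j$ gives a Riemann sum for (2). Therefore $\Gamma\ge rn[\psi(\theta_*)-O(\varepsilon)]$ w.h.p., which exceeds the threshold when $\varepsilon$ is small. Disjoint windows are independent, so
$$D(\tau,\pi)\le h+Jh/(1-o(1))\le\theta_*D_0.\qquad∎$$

**Remark 3 (Computational cost).** The algorithm stores $O(1)$ matrices and spends $O(N^2)$ operations per graph. It also performs $O(\log N)$ eigendecompositions per epoch. None of this grows with the length of the stream. However, the nets make the hidden constants very large, and we make no claim of practical efficiency.

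## V. Learning the Nominal Model

Now suppose, as in [1], that the nominal model is known only through $m$ training graphs. The adjacency spectral embedding (ASE) has a squared error of order $n/m$, so a plug-in detector calls for $m\gg D_0$. The RDPG structure permits far less training, because almost all of this error lies in directions that can be identified.

In this section, false-alarm times and delays are conditional on the training set.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\rho=1$ and $\kappa\to\infty$.*

*(a) Suppose that each $P[l]$, $l\le2L$, has known rank and nonzero singular values at least $n/C_0$. Suppose also that*
$$m\to\infty,\qquad\frac{m\kappa}{\sqrt n+\log\gamma}\to\infty.$$
*For every $\theta_*>\theta_\beta$, there is a polynomial-time trained detector with the following property. For each $\pi\in\mathcal C(r,\kappa)$, w.h.p. over the training set, $\mathbb E_\infty\tau\ge\gamma$ and $D(\tau,\pi)\le\theta_*D_0$.*

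*(b) Suppose that $m\kappa=o(\sqrt n)$, and consider unweighted undirected graphs. Let a trained detector satisfy $\mathbb E_\infty\tau\ge\gamma$ w.h.p. when the nominal model is Erdős–Rényi with parameter $1/4$. Then for some one-dimensional nominal RDPG and some $\pi\in\mathcal C(2,\kappa)$, w.h.p. $D(\tau,\pi)\ge\gamma$.*

The proof is in Appendix B. When $\log\gamma=O(\sqrt n)$, the critical training size is thus $\sqrt n/\kappa\asymp D_0/\sqrt n$. Well above it, the delay of Theorem 1 is attainable. Well below it, some changes take as long to detect as a false alarm takes to occur.

## VI. Conclusions and Future Work

We determined the first-order minimax delay for weighted and directed RDPGs. It depends only on $rn$, the information per graph, and the false-alarm constraint. Sinkhorn scaling shows that every network admits a change as hard as in the homogeneous case, and Lemma 1 shows that none admits a harder one.

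The results are asymptotic and assume independent edges with comparable variances. A practical version of Algorithm 1 would learn its filter instead of searching a net. Other open questions are the training threshold for sparse graphs, the necessity of the term $\log\gamma$ in Theorem 2, and the regime in which $r$ or $L$ grows with $N$.

## Appendix

### A. Proof of Proposition 2

We first record three facts about self-avoiding walks. Let $W=G\star F$ for a bounded filter $F$, and let $\Omega=\mathbb EW^2$, which is block diagonal. By (N) and Rosenthal's inequality, $\mathbb E\|W_{ij}\|^2=O(1/n)$ and $\mathbb E\|W_{ij}\|^q=o(1/n)$ for each $q\ge3$. Given a deterministic $y^{(0)}$ of bounded norm, put $y^{(-1)}=0$ and
$$y_i^{(t)}=\sum_{i,i_1,\dots,i_t\text{ distinct}}W_{ii_1}W_{i_1i_2}\cdots W_{i_{t-1}i_t}\,y^{(0)}_{i_t},$$
where the sum is over $i_1,\dots,i_t$.

**Lemma 2.** *For fixed $t,t'$:*

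1. *$\mathbb E\|Wy^{(t)}-y^{(t+1)}-\Omega y^{(t-1)}\|^2\to0$;*
2. *$\mathbb E\langle v,y^{(t)}\rangle^2\to0$ for $t\ge1$ and deterministic $v$ of bounded norm;*
3. *$\operatorname{var}\langle y^{(t)},Xy^{(t')}\rangle\to0$ for deterministic $X$ of bounded operator norm that is block diagonal with $r\times r$ blocks.*

*Proof.* Each quantity expands into finitely many sums over injective labelings of a multigraph. Edges carry blocks of $W$. Some vertices carry *marks*, meaning factors $y_i^{(0)}$ or $v_i$.

An edge used exactly once makes a term vanish. Any other edge contributes $O(1/n)$, and $o(1/n)$ if it is used more than twice. Summing over a vertex contributes $n$, $O(\sqrt n)$ or $O(1)$, according to whether it has zero, one or several marks. Hence a connected graph with at least two marks contributes $o(1)$, unless it is a tree, every edge is used exactly twice, and the marks save only one factor of $n$.

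For claim 2, the two paths must have the same edges. Each of their two endpoints then has two marks, which saves $n^2$.

For claim 3, only pairs of walks that share an edge contribute. In the product of their expectations, a shared edge contributes $O(n^{-2})$. In the expectation of their product, the four marks save only one factor of $n$ precisely when they coincide. In that case both walks are closed, so on a tree they use the shared edge at least four times.

For claim 1, $(Wy^{(t)}-y^{(t+1)})_i$ is a sum over walks that return to $i$. A walk that returns after more than two steps contains a cycle, so these walks are negligible in mean square. The other walks begin with $W_{ij}W_{ji}$ and then avoid $j$. The centered part of $W_{ij}W_{ji}$ contributes to the mean square only if that edge is used again, so it is negligible too. Its mean produces $\Omega y^{(t-1)}$, apart from the $O(1)$ choices of $j$ on the remaining path. Those alter the coefficient of each path by $O(1/n)$. ∎

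**Choice of filter.** Fix a small $\eta>0$, and apply Lemma 1 to
$$\mathcal S(X)_a=(1-\eta)\sum_{b,l}p_bR^l_{ab}X_bR^l_{ba}.$$
Here $\langle I,\mathcal SI\rangle=(1-\eta)T$. Writing $u_i^\top$ for the rows of the $U_a$, define
$$F^l_{ab}=(1-\eta)E_a^{1/2}R^l_{ab}E_b^{1/2},\qquad y_i^{(0)}=\sqrt{p_a}\,E_a^{-1/2}Q_au_i.$$
Both are bounded in terms of the fixed parameters. Note that $Q_a$ vanishes on any padded coordinates. Using $\sum_{j\in V_b}u_ju_j^\top=U_b^\top U_b$, we find
$$\big((M\star F)y^{(0)}\big)_i=\sqrt{p_a}\,E_a^{1/2}\mathcal S(Q)_au_i=y_i^{(0)}.\tag{9}$$
The matrix $M\star F$ has rank at most $Kr^2$, since its range consists of vectors of the form $(X_au_i)_i$ with $X_a\in\mathbb R^{r\times r}$.

Define $\mathcal F(X)_a=\sum_{b,l}p_bF^l_{ab}X_bF^l_{ba}$. Then $\mathcal F=(1-\eta)\mathcal L$, so $\mathcal F$ has norm at most $1-\eta$. For any $r\times r$ matrix $X\succeq0$, condition (N) gives
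$$\mathbb E[W_{ij}XW_{ji}]\preceq\frac1n\sum_lF^l_{ab}XF^l_{ba}.\tag{10}$$

**A spectral gap.** Let $\Theta=\sum_{t\ge0}\mathcal F^t(I)$. Then $\Theta-\mathcal F\Theta=I$ and $I\preceq\Theta\preceq C_1I$, where $C_1=\eta^{-1}(\bar r/\min_ap_a)^{1/2}$.

Apply (1) to $W-\Omega$, taking $\Phi$ block diagonal with $\Phi_{ii}=I+s\Theta_a$ and $s=1/(2C_1^2)$. By (10), the blocks of $\Phi^{-1}-\Omega+\mathbb E[W\Phi W]$ are bounded by
$$I-s\Theta_a+s^2\Theta_a^2+s(\mathcal F\Theta)_a\preceq(1-c)I,\qquad c=1/(4C_1^2).$$
Since $H_F=W-\Omega+M\star F$, w.h.p.
$$\lambda_{Kr^2+1}(H_F)\le1-c+o(1).\tag{11}$$

**An approximate eigenvector.** Distinct self-avoiding walks from a given vertex are uncorrelated. Iterating (10) therefore gives
$$\sum_{i\in V_a}\mathbb E\,y_i^{(t)}y_i^{(t)\top}\preceq p_a\,\mathcal F^t(Q^2E^{-1})_a.$$
In particular, $\mathbb E\|y^{(t)}\|^2=O((1-\eta)^t)$. Moreover, $Q^2E^{-1}+\mathcal F(QE^{-1})\preceq QE^{-1}$, so by induction $\sum_t\mathcal F^t(Q^2E^{-1})\preceq QE^{-1}$.

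Let $y=\sum_{t\le t_0}y^{(t)}$ for a large fixed $t_0$. Lemma 2 shows that w.h.p.
$$\sum_{i\in V_a}y_iu_i^\top=\sqrt{p_a}\,E_a^{-1/2}Q_a+o(1),\qquad\sum_{i\in V_a}y_iy_i^\top\preceq p_aQ_aE_a^{-1}+o(1)I.\tag{12}$$
By (9) and claim 2 of that lemma, $(M\star F)y=y^{(0)}+o(1)$. Summing claim 1 over $t$ then yields
$$(I-H_F)y=-y^{(t_0+1)}+\Omega y^{(t_0)}+o(1).\tag{13}$$
By claim 3, the right side has norm $O((1-\eta)^{t_0/2})$ w.h.p.

**Accuracy.** Let $\hat M=\hat M(F,y)$. Substituting (12), and using that $\operatorname{tr}(F^\top XFX')$ is monotone in $X,X'\succeq0$, we obtain
$$\langle\hat M,M\rangle=\langle Q,\mathcal SQ\rangle+o(1),\qquad\|\hat M\|^2\le(1-\eta)\langle Q,\mathcal SQ\rangle+o(1).$$
By Lemma 1, and because $g$ is 1-Lipschitz,
$$2\langle\hat M,M\rangle-\|\hat M\|^2\ge g((1-\eta)T)-o(1)\ge g(T)-\eta T_1-o(1).$$

**Discretization.** Choose $\eta$ with $\eta T_1\le\varepsilon'/2$. By (1), the matrices $Y^l$ have bounded operator norm w.h.p., so $H_F$ is Lipschitz in $F$ on bounded sets. Let $F'$ be the point nearest to $F$ in a net of small mesh $\delta$. By (11) and (13), the distance from $y$ to the top $Kr^2$ eigenspace of $H_{F'}$ is
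$$O\big(\delta+(1-\eta)^{t_0/2}\big)+o(1).$$
This remains true after an $o(1)$ perturbation of $H_{F'}$. Finally, $\|y\|^2\le T_1+o(1)$ by (12), and $\hat M(F,y)$ is Lipschitz on bounded sets. Taking $t_0$ large and both nets fine completes the proof. ∎

### B. Proof of Theorem 2

**Estimating the nominal model.** Split the training set into three equal parts. On the first part, let $\bar A$ be the average of the entrywise $l$th powers of the adjacency matrices. Let $\hat P$ be its best approximation with the rank of $P=P[l]$.

Hoeffding's inequality and a net argument give, w.h.p.,
$$u:=\max_l\|\bar A-P\|_{\rm op}=O(\sqrt{n/m}+1)=o(\sqrt n).$$
The additive constant accounts for the missing diagonal. Hence $\|\hat P-P\|_F=O(u)$.

Write $\hat P=\bar A\hat P^+\bar A$ and $P=PP^+P$, where $+$ denotes the pseudoinverse. For matrices of equal rank, Wedin [23] gives, in operator norm,
$$\|\hat P^+-P^+\|\le2\|\hat P^+\|\,\|P^+\|\,\|\hat P-P\|=O(u/n^2).$$
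The rows and columns of $P$ have norm $O(\sqrt n)$ and differ from those of $\bar A$ by at most $u$. So all entries of $\hat P-P$ are $O(u/\sqrt n)=o(1)$. Likewise, the singular vector matrices of $\hat P$ have rows of norm $O(n^{-1/2})$.

Thus the ASE positions are bounded and estimate every $\Sigma_e$ within $o(1)$. Build the blocks and residuals of Section IV-A from these estimates, and condition on this first part of the training set. The only effect that needs attention is that $z$ acquires a bias $\mu_0^\circ$, where $\mu_0$ is the standardized version of $P-\hat P$.

**Part (a), $\beta>0$.** Here $m\kappa/n\to\infty$ and $\kappa\to\infty$, so $\|\mu_0\|^2=O(n/m+1)=o(\kappa)$. The bias changes each $Y$ by $o(1)$ and each score by $o(n)$. The proof of Proposition 3 therefore applies.

**Part (a), $\beta=0$.** Let $\Pi$ be the block-diagonal orthogonal projection that, on each $V_a$, removes the span of the ASE coordinates for $l\le L$. Its kernel has bounded dimension. The map $\mathcal T(B)=B-\Pi B\Pi$ is an orthogonal projection onto a space of arrays of dimension $O(n)$.

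We claim that
$$\|\Pi\mu_0^\circ\Pi\|=o(1).\tag{14}$$
Let $\Pi_1$ and $\Pi_2$ project off the column and row spaces of $\hat P$. Then
$$\Pi_1(P-\hat P)\Pi_2=\Pi_1(P-\hat P)P^+(P-\hat P)\Pi_2$$
has norm $O(u^2/n)=o(1)$. The rest of $P-\hat P$ is annihilated, block by block, by $\Pi(\cdot)\Pi$. The diagonal of that remainder has Euclidean norm $O(u/\sqrt n)=o(1)$, by the row bounds on the singular vectors. This proves (14).

We run two rules at the end of each epoch and stop when either one fires.

*Rule 1.* Let $\bar z_1,\bar z_2$ be the mean residuals of the last two epochs. Let $\bar z'_1,\bar z'_2$ be those of the two unused training parts. The rule fires if
$$\langle\mathcal T(\bar z_1-\bar z'_1),\mathcal T(\bar z_2-\bar z'_2)\rangle\ge\varepsilon\kappa/2.$$
The bias cancels. Before the change, the statistic equals $\langle v_1-f_1,v_2-f_2\rangle$. These four vectors are independent, centered and sub-Gaussian in dimension $O(n)$, with variance proxies $O(1/h)$ for $v_j$ and $O(1/m)$ for $f_j$.

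Except with probability $O(e^{-n})$, we have $\|v_j\|^2=O(\kappa)$ and $\|f_j\|^2=O(n/m)$. Also $\langle f_1,f_2\rangle=O_P(\sqrt n/m)=o_P(\kappa)$. Given such a training set, each of $\langle v_1,v_2-f_2\rangle$ and $\langle f_1,v_2\rangle$ exceeds $\varepsilon\kappa/8$ in magnitude with probability at most
$$O(e^{-n})+2\exp\Big(-\frac{c\kappa^2h}{\kappa+n/m}\Big)\le e^{-c'\min\{n,m\kappa\}}=o(1/\gamma).$$

After the change, the statistic gains $\|\mathcal T\mu^\circ\|^2$, plus a cross term that is $o_P(\sqrt\kappa\,\|\mathcal T\mu^\circ\|)$. So Rule 1 fires w.h.p. if $\|\mathcal T\mu^\circ\|^2\ge\varepsilon\kappa$.

*Rule 2.* Form the lists in step 1 of Algorithm 1 for $j=J-1$, with each $H_F$ compressed to the range of $\Pi\otimes I_r$. Every listed array then satisfies $\hat M=\Pi\hat M\Pi$. The rule fires if
$$\langle\hat M,Z[J]\rangle\ge c_2\sqrt{nh}$$
for some listed $\hat M$, where $c_2>0$ is a small constant. Before the change, (14) and Hoeffding's inequality bound this probability by $e^{-c'n}=o(1/\gamma)$.

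Suppose the change has $\|\mathcal T\mu^\circ\|^2<\varepsilon\kappa$. By (8),
$$\|\Pi\mu\Pi\|^2\ge(1-O(\varepsilon))\|\mu\|^2\ge(4-O(\varepsilon))\kappa.$$
The compressed matrix depends on $Y$ only through $\Pi Y\Pi$. By (8) and (14), we may therefore take the signal to be $M=\alpha\sqrt{k/n}\,\Pi\mu\Pi$, up to an $o(1)$ perturbation. Since $\theta_*>1$, for small $\varepsilon$ we can choose $\alpha$ so that $\|M\|^2\le T_1$ exceeds $\bar r$ by a fixed amount.

Proposition 2 remains valid for the compression. Indeed, (11) persists by interlacing. Also, $y^{(0)}$ lies in the range of $\Pi\otimes I_r$, so $y$ lies within $o(1)$ of that range by Lemma 2.

Hence w.h.p. some listed $\hat M$ has $\langle\hat M,M\rangle\ge c_1$ for a constant $c_1>0$. The conditional mean of $\langle\hat M,Z[J]\rangle/\sqrt{nh}$ is at least $c_1/\sqrt J-o(1)$, and its variance is $O(1/n)$. So Rule 2 fires w.h.p. if $c_2<c_1/\sqrt J$.

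Each window thus raises a false alarm with probability $o(1/\gamma)$, and each post-change window raises an alarm w.h.p. We conclude as in Proposition 3.

**Part (b).** Let $\pi_0$ be the Erdős–Rényi law, with all positions equal to $1/2$. Pair up the nodes, and give each pair opposite signs $\sigma_i$, uniformly and independently. A leftover node gets $\sigma_i=0$. Let $\pi_\sigma$ have positions $1/2+\delta\sigma_i$, where $\delta=C\sqrt\kappa/n$.

The probability matrices of $\pi_\sigma$ and $\pi_0$ differ by
$$\Delta_\sigma=\tfrac\delta2(\sigma\mathbf 1^\top+\mathbf 1\sigma^\top)+\delta^2\sigma\sigma^\top.$$
For a large constant $C$, the change from $\pi_\sigma$ to $\pi_0$ belongs to $\mathcal C(2,\kappa)$. Since $\mathbf 1^\top\sigma=0$,
$$2\sum_e(\Delta_\sigma)_e(\Delta_{\sigma'})_e\le\delta^2(n/2-1)\,\sigma^\top\sigma'+\delta^4(\sigma^\top\sigma')^2.$$
Compare $m$ training graphs from the mixture of the $\pi_\sigma$ with $m$ graphs from $\pi_0$. Their chi-squared divergence is at most
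$$\mathbb E_{\sigma,\sigma'}\exp\Big(\frac{16m}3\sum_e(\Delta_\sigma)_e(\Delta_{\sigma'})_e\Big)-1.$$
This tends to zero, because $\sigma^\top\sigma'/\sqrt n$ is sub-Gaussian while $m\delta^2n^{3/2}\to0$ and $m\delta^4n\to0$.

Finally, consider the mean of $\tau$ on a stream drawn entirely from $\pi_0$, as a function of the training set. It is at least $\gamma$ w.h.p. when the training graphs come from $\pi_0$. The same therefore holds when they come from the mixture, and hence from some $\pi_\sigma$. For that nominal model, this mean is the delay of a change at time zero. ∎
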